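\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[shortlabels]{enumitem}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{cor}[thm]{Corollary}
\theoremstyle{definition}
\newtheorem{exm}[thm]{Example}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}

\begin{document}

\title{On the extension of Batty's theorem to semigroups with irregular norm}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Let $T$ be a $C_0$-semigroup with generator $A$ and growth bound $\omega_0>-\infty$. Sklyar, Polak and Wasilewski proved that $\|T(t)(\mu-A)^{-1}\|/\|T(t)\|\to0$ if the spectrum of $A$ on $\omega_0+i\R$ is empty or is covered by negligible Riesz projections, provided that $\|T(t)\|$ is comparable to a log-concave function. We remove this regularity assumption at the cost of a set of times of density zero. The cost is unavoidable, even for Hilbert space semigroups of arbitrarily slow growth. We also replace the spectral assumption by a local condition which is necessary and sufficient. Finally, we prove that for a non-decreasing $M\ge1$ the bound $\|(z-A)^{-1}\|=O(M(|\Im z|))$ on $\Re z\ge\omega_0$ forces convergence without an exceptional set if and only if $\int_r^{e^r}y^{-2}\log M(y)\,dy\to0$ as $r\to\infty$.
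\end{abstract}

\section{Introduction}

Throughout, $T=\{T(t)\}_{t\ge0}$ is a $C_0$-semigroup on a complex Banach space $X$, with generator $A$, resolvent $R_z=(z-A)^{-1}$ and growth bound $\omega_0>-\infty$. Our starting point is the following result of Batty \cite{Ba} and Batty and Duyckaerts \cite{BD}.

\begin{thm}\label{batty}
If $T$ is bounded, then $\|T(t)R_1\|\to0$ as $t\to\infty$ exactly when $\sigma(A)\cap i\R=\emptyset$.
\end{thm}

For semigroups which need not be bounded, Sklyar, Polak and Wasilewski \cite{SPW} asked for necessary and sufficient conditions for the property
\begin{equation}\label{rel}
\lim_{t\to\infty}\frac{\|T(t)R_\mu\|}{\|T(t)\|}=0,\qquad \mu\notin\sigma(A).
\end{equation}
By the resolvent identity, the choice of $\mu$ is immaterial. The counterpart of the spectral condition in Theorem~\ref{batty} is
\begin{equation}\label{empty}
\sigma_{\rm per}(A):=\sigma(A)\cap(\omega_0+i\R)=\emptyset .
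\end{equation}
The main theorem of \cite{SPW} concerns a log-concave function $f(t)\ge\|T(t)\|$ with $\limsup_{t\to\infty}\|T(t)\|/f(t)>0$. It states that $\|T(t)R_\mu\|/f(t)\to0$ if
\begin{enumerate}[(a)]
\item each $\lambda\in\sigma_{\rm per}(A)$ is enclosed by a bounded contour $\Gamma_\lambda$ lying in the resolvent set, and
\item the corresponding Riesz projections satisfy $\|T(t)P_{\Gamma_\lambda}\|/f(t)\to0$.
\end{enumerate}
This gives \eqref{rel} when $\|T(t)\|$ is comparable to $f(t)$. It gives no information on the quotient in \eqref{rel} at times when $\|T(t)\|$ is much smaller than $f(t)$.

The proof in \cite{SPW} passes to a limit semigroup of isometries, and this step needs regularity of $f$. The same method underlies the weighted stability theorems for individual orbits in \cite{Vu,BY,KL}. Another line of work starts from resolvent estimates. Polynomial bounds in the right half-plane give decay of sufficiently smooth orbits of unbounded semigroups \cite{BEPS,DRV}, and results for bounded semigroups can be transferred to unbounded ones by rescaling \cite[Remark 3.5]{St}.

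Our aim is to treat \eqref{rel} with no assumption on the behaviour of $\|T(t)\|$. In Section~\ref{sec:main} we show that \eqref{empty} does not imply \eqref{rel}, but always implies \eqref{rel} outside a set of times of density zero. The latter fact is a case of a necessary and sufficient criterion, Theorem~\ref{main}, which does not require (a) and contains the theorem of \cite{SPW}. Under \eqref{empty} the proof also yields the Batty--Duyckaerts rate outside sets of small density. In Section~\ref{sec:res} we determine exactly which monotone resolvent bounds on $\Re z\ge\omega_0$ force \eqref{rel} itself. Section~\ref{sec:poles} applies the criterion to poles of the resolvent.

\section{Main result}\label{sec:main}

The \emph{upper density} of a measurable set $E\subset[0,\infty)$ is $\limsup_{\tau\to\infty}|E\cap[0,\tau]|/\tau$. A limit holds \emph{in density} if it holds as $t\to\infty$ outside some set of upper density zero. By the Koopman--von Neumann lemma, a bounded measurable non-negative function tends to $0$ in density if and only if its Ces\`aro means tend to $0$.

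We begin by showing that \eqref{empty} is not sufficient for \eqref{rel}. Our building blocks are, up to a shift of the spectrum, the familiar matrices of differentiation in a Takenaka--Malmquist basis. Take $0<\eps\le1$, $\theta>0$, a positive integer multiple $\tau$ of $\theta$, and a set $\Lambda=\{\beta_1<\dots<\beta_d\}\subset(2\pi/\theta)\N$ with $\beta_1\ge2$. On the Euclidean space $\mathbb C^d$ put
\[
A_\Lambda=\operatorname{diag}(i\beta_k)-2\eps N-\tau^{-1}I,\qquad S(t)=e^{t/\tau}e^{tA_\Lambda},
\]
where $N_{jk}=1$ for $j>k$ and $N_{jk}=0$ otherwise. The generator of $S$ has the simple eigenvalues $i\beta_k$, so $S$ is $\theta$-periodic. The Hermitian part of this generator is $-\eps(N+N^*)\le\eps I$. Hence
\begin{equation}\label{growth}
\|e^{tA_\Lambda}\|\le\exp\big(\eps\min(t,\theta)-t/\tau\big),\qquad t\ge0 .
\end{equation}
Write $\zeta_k=z+\tau^{-1}-i\beta_k$. Forward substitution shows that $(z-A_\Lambda)^{-1}$ is lower triangular, with diagonal entries $1/\zeta_k$ and with the entries
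\[
-\frac{2\eps}{\zeta_j\zeta_k}\prod_{k<m<j}\Big(1-\frac{2\eps}{\zeta_m}\Big),\qquad j>k,
\]
below the diagonal. Estimating the latter part in the Hilbert--Schmidt norm, we get for $\Re z\ge0$
\begin{equation}\label{upper}
\|(z-A_\Lambda)^{-1}\|\le\max_k\frac1{|\zeta_k|}+2\eps\Big(\sum_k\frac1{|\zeta_k|^2}\Big)\prod_k\Big(1+\frac{4\eps^2}{|\zeta_k|^2}\Big)^{1/2}.
\end{equation}
At $z=\eps-\tau^{-1}$ all factors $1-2\eps/\zeta_m$ are unimodular. Multiplication by diagonal unitary matrices on both sides then turns the part below the diagonal into $(2\eps v_jv_k)_{j>k}$, where $v_k=(\eps^2+\beta_k^2)^{-1/2}$. Testing on the vector $(v_k)$ shows that this matrix has norm at least $\eps\sum v_k^2-\eps v_1^2$. Thus
\begin{equation}\label{lower}
\|(\eps-\tau^{-1}-A_\Lambda)^{-1}\|\ge\frac\eps2\sum_k\beta_k^{-2}-\frac2{\beta_1}.
\end{equation}

\begin{lem}\label{sum}
Let $A_n$, $S_n$ correspond to data $(\eps_n,\theta_n,\tau_n,\Lambda_n)$ such that $\eps_n\to0$, $\theta_n\to\infty$, $\min\Lambda_n\to\infty$ and
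\[
0<c\le\eps_n\sum_{\beta\in\Lambda_n}\beta^{-2}\le1 .
\]
After passing to a subsequence, $A=\bigoplus A_n$ generates a $C_0$-semigroup on $\ell^2$ with $\omega_0=0$ which satisfies \eqref{empty}. Moreover, there is $c'>0$ such that, for all large $n$,
\[
\|T(t)A^{-1}\|\ge c'\|T(t)\|\quad\text{on }E_n=\{t\in[\theta_n/2,\tau_n]:\|S_n(t)-I\|\le1/2\}.
\]
Since $\theta_n\in E_n$, property \eqref{rel} fails.
\end{lem}

\begin{proof}
By \eqref{growth} we can choose the subsequence so that, whenever $m<n$, we have $\eps_n\tau_m\le1$ and $\|e^{tA_m}\|\le1$ for $t\ge\theta_n/2$. Again by \eqref{growth}, $T(t)=\bigoplus e^{tA_n}$ is a $C_0$-semigroup with $\omega_0\le0$. For $t\in E_n$ we have
\[
\|T(t)\|\le e,\qquad \|e^{tA_n}x\|\ge\|x\|/(2e)\quad\text{for all }x.
\]
In particular $\omega_0=0$. Fix $z$ with $\Re z\ge0$. In all but finitely many blocks $|\zeta_k|\ge\beta_k/2$ for every $k$, and then \eqref{upper} gives $\|(z-A_n)^{-1}\|\le1+8e^8$. Hence $z\notin\sigma(A)$. Finally, the resolvent of $A$ is continuous at $0$ and $\eps_n-\tau_n^{-1}\to0$, so \eqref{lower} gives $\liminf\|A_n^{-1}\|\ge c/2$. This proves the estimate on $E_n$.
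\end{proof}

\begin{exm}\label{ex}
Let $g$ be non-decreasing and unbounded with $g(0)>1$, and let $\alpha(t)\to0$ as $t\to\infty$. For $n\ge2$ put
\[
\Lambda_n=\{n(1+j/d_n):1\le j\le d_n\},\qquad \eps_n=n^2/d_n,\qquad\theta_n=2\pi d_n/n .
\]
Choose the integers $d_n\ge n^3$ so large that $\exp\min(\eps_nt,2\pi n)\le g(t)$ for all $t\ge0$. By periodicity, $|E_n|/\tau_n$ has a positive lower bound independent of $\tau_n$. So we can take $\tau_n$ with $|E_n|\ge\alpha(\tau_n)\tau_n$. Lemma~\ref{sum} applies with $c=1/4$. It gives a Hilbert space semigroup with
\[
\omega_0=0,\qquad\sigma(A)\cap i\R=\emptyset,\qquad\|T(t)\|\le g(t),
\]
and such that, for some $c'>0$ and arbitrarily large $\tau$,
\[
\big|\{t\le\tau:\|T(t)A^{-1}\|\ge c'\|T(t)\|\}\big|\ge\alpha(\tau)\,\tau .
\]
\end{exm}

Thus no unbounded monotone growth bound makes \eqref{empty} sufficient for \eqref{rel}, and the proportion of bad times obeys no universal rate of decay. We will see that this proportion nevertheless tends to zero.

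Call a measurable function $f:[0,\infty)\to(0,\infty)$ \emph{admissible} if $\|T(t)\|\le f(t)$ for all $t$, and for every $\eps>0$ there is $C_\eps$ with
\[
f(t+s)\le C_\eps e^{(\omega_0+\eps)s}f(t),\qquad t,s\ge0 .
\]
Call it \emph{regular} if, in addition, $f(t+s)/f(t)\to e^{\omega_0s}$ as $t\to\infty$ for every $s\ge0$. The function $f(t)=\|T(t)\|$ is always admissible. Define two seminorms on $\mathcal L(X)$ by
\[
l_1(B)=\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\frac{\|T(t)B\|}{f(t)}\,dt,\qquad
l_\infty(B)=\limsup_{t\to\infty}\frac{\|T(t)B\|}{f(t)} .
\]
Both satisfy $l(B)\le\|B\|$ and $l(BB')\le l(B)\|B'\|$. The second is essentially the seminorm used in \cite{SPW}.

\begin{thm}\label{main}
Let $T$ be a $C_0$-semigroup with $\omega_0>-\infty$ and let $\mu\notin\sigma(A)$. Suppose that either $f$ is admissible and $l=l_1$, or $f$ is regular and $l=l_\infty$. Then the following are equivalent:
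\begin{enumerate}[(i)]
\item $l(R_\mu)=0$;
\item $\limsup_{n\to\infty}l(R_{\lambda+1}^n)^{1/n}<1$ for every $\lambda\in\sigma_{\rm per}(A)$.
\end{enumerate}
If \textup{(a)} holds, they are also equivalent to
\begin{enumerate}[(i),start=3]
\item $l(P_{\Gamma_\lambda})=0$ for every $\lambda\in\sigma_{\rm per}(A)$.
\end{enumerate}
In particular, \eqref{empty} always implies that \eqref{rel} holds in density.
\end{thm}

We make three comments on the statement.
\begin{itemize}
\item Multiplying $T(t)$ and $f(t)$ by $e^{-\omega_0t}$, we may assume that $\omega_0=0$, and we do so in all the lemmas and proofs below. Then $T(t)$ has spectral radius $1$, so $h:=\log f\ge0$.
\item The functions $f$ of \cite{SPW} are regular. Indeed, $h$ is then concave and non-negative, hence non-decreasing, and $\limsup\|T(t)\|/f(t)>0$ forces $h(t)=o(t)$. By concavity, $h(t+s)-h(t)$ is at most $h(s)-h(0)$ and at most $s\,h(t)/t$. So the theorem of \cite{SPW} is a case of the implication (iii)$\Rightarrow$(i) for $l_\infty$.
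\item The regular case is close to what the limit isometry method gives. The main novelty is the case $l=l_1$, in which the operators $T(s)$ need not act isometrically.
\end{itemize}

The proof splits the orbit into low and high frequencies, as in Ingham's Tauberian theorem (see \cite{CS}). Dividing $T(t)$ by an irregular weight would destroy the information on its frequencies. We therefore multiply it by a trigonometric polynomial which imitates the reciprocal of the weight. This polynomial plays the role of a Beurling--Malliavin multiplier \cite{BM}. We need it to be accurate only in the mean, and no logarithmic integral condition is required.

\begin{lem}\label{mult}
Let $H$ be a real periodic Lipschitz function with $|H'|\le\omega$, and let $\rho>0$. There is a trigonometric polynomial $p$ with the same period and with frequencies in $[-\rho,\rho]$ such that the mean of $|1-pe^H|^2$ over a period is at most $6\omega^2/\rho^2$.
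\end{lem}

\begin{proof}
By scaling, let the period be $2\pi$. We work in $L^2$ of the circle with normalized measure. Put $e_k(s)=e^{iks}$ and $n=\lfloor\rho/2\rfloor$. Let $Q$ be the orthogonal projection onto
\[
Z=\operatorname{span}\{e^He_k:|k|\le n\}.
\]
Define $D,W:Z\to L^2$ by $Du=u'$ and $Wu=H'u$. Then $D-W$ maps $Z$ into itself and has the eigenvalues $ik$, $|k|\le n$. On $Z$ the operator $QD$ is skew-adjoint and $QW$ is self-adjoint. Hence, with Hilbert--Schmidt norms,
\[
-\sum_{|k|\le n}k^2=\Re\operatorname{tr}\big((QD-QW)^2\big)=-\|QD\|_{\rm HS}^2+\|QW\|_{\rm HS}^2 .
\]
Also $(I-Q)D=(I-Q)W$. With $a_k=\|Qe_k\|^2$ it follows that
\[
\sum_{k\in\mathbb Z}k^2a_k=\|D\|_{\rm HS}^2=\sum_{|k|\le n}k^2+\|W\|^2_{\rm HS}\le\sum_{|k|\le n}k^2+(2n+1)\omega^2 .
\]
Since $\sum_ka_k=2n+1$, we have $\sum_{|k|>n}k^2a_k\ge(n+1)^2\sum_{|k|\le n}(1-a_k)$. Therefore
\[
\sum_{|k|\le n}\big((n+1)^2-k^2\big)(1-a_k)\le(2n+1)\omega^2 .
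\]
The weights $(n+1)^2-k^2$ add up to at least $\frac23(2n+1)(n+1)^2$. So for some $|k|\le n$,
\[
\|e_k-Qe_k\|^2=1-a_k\le\frac{3\omega^2}{2(n+1)^2}\le\frac{6\omega^2}{\rho^2}.
\]
Take $p=e_{-k}e^{-H}Qe_k$. Its frequencies lie in $[-2n,2n]$.
\end{proof}

The next lemma is a variant of F.~Riesz's rising sun lemma.

\begin{lem}\label{good}
Let $f$ be admissible, $h=\log f$ and $\gamma,\eta>0$. There are a constant $K$ and a set $E$ of upper density at most $\eta$ such that
\[
|h(s)-h(t)|\le K+\gamma|s-t|,\qquad s,t\ge0,\ t\notin E .
\]
\end{lem}

\begin{proof}
Put $\eps=\gamma\min(1/2,\eta/4)$, $K=\log C_\eps$ and $v(t)=\inf_{s\ge t}(\eps s-h(s))$. The function $v$ is non-decreasing, and
\begin{equation}\label{v}
\eps t-h(t)-K\le v(t)\le\eps t-h(t)\le\eps t .
\end{equation}
Let $E$ be the union of $\{0\}$ and all intervals $(a,b)\subset[0,\infty)$ with $v(b)-v(a)>\gamma(b-a)$. If such an interval meets $(0,\tau)$, then $\gamma(b-\tau)\le\eps b-v(0)$, so $b\le\tau':=2\tau-2v(0)/\gamma$. A compact subset of $E\cap(0,\tau)$ is covered by two finite families of such intervals, each consisting of disjoint intervals. Hence $|E\cap(0,\tau)|\le2(v(\tau')-v(0))/\gamma$, and $E$ has upper density at most $4\eps/\gamma\le\eta$.

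If $t\notin E$, then $0\le(v(s)-v(t))/(s-t)\le\gamma$ for all $s\ne t$. Otherwise a slight enlargement of the interval between $s$ and $t$ would put $t$ in $E$. Now \eqref{v} gives the assertion.
\end{proof}

We next set up the frequency splitting. Integrals involving $T(s)$ are strong integrals. In the rest of this section $C$ denotes constants depending only on $T$ and $\mu$. For a function $g$ on $\R$ write $\widehat g(z)=\int_\R e^{zs}g(s)\,ds$. If $g$ is continuous and both $e^sg(s)$ and $\widehat g(1+iy)$ are integrable, then Fourier inversion and Fubini's theorem give
\begin{equation}\label{inv}
\int_0^\infty g(s)T(s)\,ds=\frac1{2\pi i}\int_{\Re z=1}\widehat g(z)R_z\,dz .
\end{equation}

Fix an even Schwartz function $\psi\ge0$, $\psi\ne0$, whose Fourier transform is supported in $[-1,1]$. For $\rho\ge20$ and $L\ge1$ let
\[
\phi(s)=c_0\,\rho\,\psi(\rho s)e^{-\rho s^2/L},\qquad w(s)=\mathbf 1_{[0,\infty)}(s)-\int_{-\infty}^s\phi ,
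\]
where $c_0$ is chosen so that $\int\phi=1$. Then $c_0\le C$ and
\begin{equation}\label{w}
\|w\|_{L^1}=\int|s|\phi(s)\,ds\le C/\rho .
\end{equation}
Writing $\psi$ as a Fourier integral and integrating the Gaussian, we obtain
\begin{equation}\label{gauss}
|\widehat\phi(x+iy)|\le C\sqrt{\rho L}\,\exp\Big(\frac L{4\rho}\big(x^2-(|y|-\rho)_+^2\big)\Big).
\end{equation}
The low frequencies are described by the operators
\[
B(u,\xi)=\int_0^{4L}\phi(s-u)e^{i\xi s}T(s)\,ds,\qquad L\le u\le3L,\quad|\xi|\le\rho .
\]

\begin{lem}\label{low}
Let $\Pi$ be a linear contraction from $\mathcal L(X)$ to a Banach space, and let $0<\delta\le1$, $m\ge1$. Suppose that $z\mapsto\Pi R_z$, $\Re z>0$, extends holomorphically to a neighbourhood of the rectangle $-\delta\le\Re z\le1$, $|\Im z|\le3\rho$, and that the extension is bounded by $m$ on this rectangle. Then
\[
\|\Pi B(u,\xi)\|\le Cm\rho^{3/2}L^{1/2}e^{-\delta L/2}.
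\]
\end{lem}

\begin{proof}
Let $g(s)=\phi(s-u)e^{i\xi s}$, so that $\widehat g(z)=e^{(z+i\xi)u}\widehat\phi(z+i\xi)$. Since $\|T(s)\|\le Ce^s$, the left side of \eqref{inv} differs from $B(u,\xi)$ in norm by at most
\[
C\rho\int_L^\infty e^{-\rho s}e^{s+3L}\,ds\le Ce^{-L}.
\]
Apply $\Pi$ to \eqref{inv} and replace the right side of the rectangle by its other three sides. On the left side \eqref{gauss} gives $|\widehat g|\le C\sqrt{\rho L}\,e^{-\delta L/2}$, and the length is $6\rho$. On the rest of the path $z=x+iy$ satisfies $|x|\le1$ and $|y|\ge3\rho$. There
\[
\frac{(|y+\xi|-\rho)^2}{4\rho}\ge\frac{|y|-2\rho}4\ge5+\frac{|y|-3\rho}4,
\]
so $|\widehat g(z)|\le C\sqrt{\rho L}\,e^{-L-(|y|-3\rho)/4}$. As $\|R_z\|\le C$ on $\Re z=1$, the estimate follows.
\end{proof}

Given an admissible $f$, put
\[
H(t)=\sup_{s\ge0}\big(h(s)-|s-t|\big),\qquad\Delta(t)=e^{-H(t)}\|T(t)R_\mu\| .
\]
Then $H$ is finite and $1$-Lipschitz, $H\ge h\ge0$, and $\Delta\le\|R_\mu\|$. Let $J=\int_0^1e^{-s}T(s)\,ds$. Since $R_1=J(I-e^{-1}T(1))^{-1}$, we have
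\begin{equation}\label{J}
\|T(t)R_\mu\|\le C\|T(t)J\|,\qquad t\ge0.
\end{equation}
Finally, let $\Xi=[-\rho,\rho]\cap\frac{\pi}{4L}\mathbb Z$. This set has at most $3\rho L$ elements.

\begin{lem}\label{block}
For all $t\ge0$, $\rho\ge20$ and $L\ge1$,
\[
\frac1L\int_L^{2L}\Delta(t+u)\,du\le\frac C\rho+C\Big(\max_{[t,t+4L]}e^{-H}\Big)\sum_{\xi\in\Xi}\frac1L\int_L^{3L}\|T(t)B(u,\xi)\|\,du .
\]
\end{lem}

\begin{proof}
Apply Lemma~\ref{mult} to the even $8L$-periodic extension of $H(t+s)$, $0\le s\le4L$. We obtain $p(s)=\sum_{\xi\in\Xi}c_\xi e^{i\xi s}$ such that, with $q(s)=p(s)e^{H(t+s)}$,
\begin{equation}\label{q}
\int_0^{4L}|1-q|\le\frac{CL}\rho,\qquad|c_\xi|\le2\max_{[t,t+4L]}e^{-H}.
\end{equation}
Here the second bound holds because $|c_\xi|$ is at most the mean of $|p|$.

Let $U(s)=p(s)T(t+s)$ on $[0,4L]$ and $U=0$ elsewhere, and put $V=w*U$. Then $V'=U-\phi*U$ almost everywhere in the strong sense, and $\|U\|\le|q|$ on $[0,4L]$. By \eqref{w} and the definition of $B$,
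\begin{equation}\label{V}
\int_\R\|V\|\le\frac{CL}\rho,\qquad(\phi*U)(u)=\sum_{\xi\in\Xi}c_\xi T(t)B(u,\xi)\quad(L\le u\le3L).
\end{equation}
On $[0,4L]$ we have
\[
e^{-H(t+s)}T(t+s)=(1-q(s))e^{-H(t+s)}T(t+s)+(\phi*U)(s)+V'(s).
\]
Fix $u\in[L,2L]$. On $[u,u+1]$ the function $g(s)=e^{u-s+H(t+s)-H(t+u)}$ satisfies $0<g\le1$ and $|g'|\le2$. Multiply the last identity by $g$, integrate over $[u,u+1]$, and integrate the last term by parts. This gives
\begin{align*}
e^{-H(t+u)}\|T(t+u)J\|\le{}&\|V(u)\|+\|V(u+1)\|\\
&+\int_u^{u+1}\big(|1-q|+\|\phi*U\|+2\|V\|\big)\,ds .
\end{align*}
Now average over $u\in[L,2L]$ and use \eqref{J}, \eqref{q} and \eqref{V}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{main}]
If (i) holds, then $l(R_\mu B)=0$ for every $B\in\mathcal L(X)$. Both $R_{\lambda+1}^n$ and $P_{\Gamma_\lambda}$ have the form $R_\mu B$, so (i) implies (ii) and, under (a), also (iii).

Assume (a) and (iii). Then $l(R^n_{\lambda+1})\le\|R_{\lambda+1}^n(I-P_{\Gamma_\lambda})\|$. The spectrum of the part of $A$ in $\ker P_{\Gamma_\lambda}$ is a closed subset of $\{\Re z\le0\}$ which omits $\lambda$, so its distance from $\lambda+1$ exceeds $1$. Hence $R_{\lambda+1}(I-P_{\Gamma_\lambda})$ has spectral radius less than $1$, and (ii) follows.

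It remains to prove that (ii) implies (i). Let $\Pi$ be the canonical map of $\mathcal L(X)$ into the completion of $(\mathcal L(X)/\ker l,\,l)$. For $\lambda\in i\R$, the Taylor coefficients of $\Pi R_z$ at $\lambda+1$ are $(-1)^n\Pi R_{\lambda+1}^{n+1}$. The radius of convergence exceeds $1$, by (ii) if $\lambda\in\sigma(A)$ and automatically otherwise. If two of the discs of convergence meet, their intersection is convex and meets the line $\Re z=1$, so the two sums agree on it. Thus $\Pi R_z$ extends holomorphically to a neighbourhood of $\{\Re z\ge0\}$. By compactness, for each $\rho\ge20$ there are $\delta$ and $m$, independent of $L$, for which Lemma~\ref{low} gives
\begin{equation}\label{lB}
l(B(u,\xi))\le Cm\rho^{3/2}L^{1/2}e^{-\delta L/2}.
\end{equation}

\emph{The case $l=l_1$.} Fix $\rho$ and $\eta>0$, and take $K$ and $E$ from Lemma~\ref{good} with $\gamma=\delta/16$. For $t\notin E$,
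\[
\max_{[t,t+4L]}e^{-H}\le e^{K+\delta L/4}/f(t).
\]
We estimate $L^{-1}\int_L^{2L}\Delta(t+u)\,du$ by Lemma~\ref{block} if $t\notin E$, and by $\|R_\mu\|$ if $t\in E$. Since $\Delta$ is bounded, the Ces\`aro means of this function of $t$ have the same upper limit as those of $\Delta$. The reverse Fatou lemma in the variable $u$ and \eqref{lB} now give
\[
\limsup_{\tau\to\infty}\frac1\tau\int_0^\tau\Delta(t)\,dt\le\eta\|R_\mu\|+\frac C\rho+Ce^Km\rho^{5/2}L^{3/2}e^{-\delta L/4}.
\]
Letting $L\to\infty$, then $\eta\to0$, and then $\rho\to\infty$, we see that the left side is zero. Now apply Lemma~\ref{good} again, with $\gamma=1$ and any $\eta>0$. Outside a set of upper density at most $\eta$ it gives $H\le h+K$, that is,
\begin{equation}\label{back}
\|T(t)R_\mu\|/f(t)\le e^K\Delta(t).
\end{equation}
Hence $l_1(R_\mu)\le\eta\|R_\mu\|$ for every $\eta>0$, which is (i).

\emph{The case $l=l_\infty$.} Here no multiplier is needed. Let $U(s)=T(t+s)$ on $[0,4L]$ and $U=0$ elsewhere, and put $V=w*U$. Then
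\[
T(t+L)J=\int_L^{L+1}e^{L-s}\big(T(t)B(s,0)+V'(s)\big)\,ds .
\]
The quotient $\|V(s)\|/f(t)$ is bounded in $s$ and $t$. By regularity and dominated convergence, its upper limit as $t\to\infty$ is at most $\|w\|_{L^1}$. Integrating by parts and using $f(t+L)/f(t)\to1$, \eqref{w} and \eqref{lB}, we get
\[
l_\infty(J)\le C/\rho+Cm\rho^{3/2}L^{1/2}e^{-\delta L/2}.
\]
Let $L\to\infty$ and then $\rho\to\infty$. By \eqref{J}, (i) follows.

The last assertion of the theorem is the case $f(t)=\|T(t)\|$, $l=l_1$, since (ii) is vacuous under \eqref{empty}.
\end{proof}

The argument is quantitative. Under \eqref{empty} there is a continuous non-decreasing $M:[0,\infty)\to[1,\infty)$ with
\begin{equation}\label{M}
\|R_z\|\le M(|\Im z|),\qquad\Re z\ge\omega_0 .
\end{equation}
Put $M_{\log}(r)=M(r)\log\big((1+M(r))(1+r)\big)$. For bounded semigroups with $\omega_0=0$, it is proved in \cite{BD} that $\|T(t)A^{-1}\|=O(1/M_{\log}^{-1}(ct))$ for some $c>0$. For arbitrary semigroups, a bound of this form holds for the quotient in \eqref{rel} at most times.

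\begin{cor}
Assume \eqref{empty} and \eqref{M}, with $M\ge1$ continuous and non-decreasing. For every $\eta>0$ there is $C_\eta$ such that, outside a set of upper density at most $\eta$,
\[
\frac{\|T(t)R_\mu\|}{\|T(t)\|}\le\frac{C_\eta}{M_{\log}^{-1}(t/40)} .
\]
\end{cor}

\begin{proof}
Take $f(t)=\|T(t)\|$. For large $L$ put $3\rho=M_{\log}^{-1}(L/20)$. By the Neumann series, Lemma~\ref{low} applies with $\Pi$ the identity, $m=2M(3\rho)$ and $\delta=1/m$. Let $x=L/M(3\rho)$, so that $x\ge20\log(m\rho)$. Lemma~\ref{block} with $t=0$ gives
\[
\frac1L\int_L^{2L}\Delta\le\frac C\rho+C(m\rho)^{5/2}x^{3/2}e^{-x/4}\le\frac C\rho+C(m\rho)^{5/2}e^{-x/5}\le\frac C\rho .
\]
Thus the function $M_{\log}^{-1}(t/40)\Delta(t)$, defined for large $t$, has bounded Ces\`aro means. It remains to use Chebyshev's inequality and \eqref{back}.
\end{proof}

\section{Generators with prescribed resolvent growth}\label{sec:res}

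We now ask which bounds \eqref{M} rule out exceptional times altogether. For polynomial $M$, property \eqref{rel} can be deduced from \cite{BEPS} and the moment inequality. The exact threshold lies just below exponential growth. The condition in the next theorem holds whenever $\int_1^\infty y^{-2}\log M(y)\,dy<\infty$, for instance if $M(y)=\exp(y/\log^2y)$ for large $y$. It fails if $M(y)=\exp(y/\log y)$ for large $y$.

\begin{thm}\label{threshold}
For a non-decreasing $M:[0,\infty)\to[1,\infty)$ the following are equivalent:
\begin{enumerate}[(i)]
\item $\displaystyle\lim_{r\to\infty}\int_r^{e^r}\frac{\log M(y)}{y^2}\,dy=0$;
\item property \eqref{rel} holds for every $C_0$-semigroup on a Banach space which has $\omega_0>-\infty$ and satisfies \eqref{empty} and $\sup_{\Re z\ge\omega_0}\|R_z\|/M(|\Im z|)<\infty$;
\item property \eqref{rel} holds for every such semigroup on $\ell^2$.
\end{enumerate}
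\end{thm}

\begin{proof}
(i)$\Rightarrow$(ii). Multiplying $M$ by a constant, we may assume \eqref{M}. We use the classical device of convolving uniform distributions (cf.\ \cite[Section 1.3]{Ho}). Let $\chi_b$ be the uniform probability density on $[0,6/b]$. For $z=x+iy$ with $|x|\le1$,
\begin{equation}\label{chi}
|\widehat\chi_b(z)|\le e^{6/b}\min\Big(1,\frac b{3|y|}\Big).
\end{equation}
Fix $0<\eps<1/20$. For large $t$ put $r=\log t$, and let $g$ be the convolution of
\begin{itemize}
\item two copies of $\chi_{1/\eps}$;
\item $\lceil t\rceil$ copies of $\chi_{t/\eps}$;
\item $\lceil\log M(2b)\rceil$ copies of $\chi_b$, for each $b\in\{r,2r,4r,\dots\}$ with $b\le t/\eps$.
\end{itemize}
Since $b^{-1}\log M(2b)\le4\int_{2b}^{4b}y^{-2}\log M(y)\,dy$, the density $g$ is supported in $[0,a]$, where
\[
a\le12\eps+\frac{6\eps\lceil t\rceil}t+\frac{12}r+24\int_{2r}^{4t/\eps}\frac{\log M(y)}{y^2}\,dy .
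\]
For large $t$ the range of integration lies in $[r,e^r]\cup[t,e^t]$, so (i) gives $a\le20\eps$. Consequently $G=\int g(s)T(s)\,ds$ satisfies $\|(I-G)R_\mu\|\le C\eps$, with $C$ independent of $\eps$ and $t$.

By \eqref{chi}, $|\widehat g(z)|\le C_\eps/(1+y^2)$ for $|x|\le1$, with $C_\eps$ independent of $t$. This bound gains a factor $1/M(|y|)$ when $r\le|y|\le t/\eps$, a factor $e^{-t}$ when $|y|\ge t/\eps$, and both factors when $|y|=t/\eps$. By \eqref{inv},
\[
T(t)G=\frac1{2\pi i}\int_{\Re z=1}e^{zt}\,\widehat g(z)R_z\,dz .
\]
Put $\delta=1/(2M(r))$. Then $\|R_z\|\le2M(r)$ for $x\ge-\delta$, $|y|\le r$. Move the path to $x=-\delta$ for $|y|\le r$ and to $x=0$ for $r\le|y|\le t/\eps$, joining the pieces by horizontal segments. On the part of the new path with $|y|\ge r$ the integrand is $O(y^{-2})$, uniformly in $t$. Hence
\[
\|T(t)G\|\le C_\eps'\big(M(r)e^{-t/(2M(r))}+1/r\big).
\]
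By (i) and monotonicity, $\log M(r)=o(r)$. So $M(r)=t^{o(1)}$ and $\|T(t)G\|\to0$. Since $\|T(t)\|\ge1$ and
\[
\|T(t)R_\mu\|\le C\eps\|T(t)\|+\|T(t)G\|\,\|R_\mu\| ,
\]
we obtain \eqref{rel}.

(ii)$\Rightarrow$(iii) is trivial.

(iii)$\Rightarrow$(i). Suppose that (i) fails. We construct data for Lemma~\ref{sum} whose blocks obey the resolvent bound uniformly.

Put $a_k=\min(\log M(2^k),2^k)$. Since $\int_{2^{k-1}}^{2^k}y^{-2}\log M(y)\,dy\le2^{-k}\log M(2^k)$, there is $c\in(0,1/4]$ such that
\[
\sum_{k=j}^{2^{j+1}}2^{-k}a_k\ge4c
\]
for arbitrarily large $j$. For large $j$, discarding the indices with $a_k<2^{k/2}$ leaves a sum of at least $2c$. Split the remaining indices at $2^{j/4}$ and keep a part whose sum is at least $c$. Each term is at most $1$, so a subset of this part has its sum in $[c,2]$. We obtain finite sets $\mathcal K$, with $\kappa=\min\mathcal K$ arbitrarily large, such that
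\[
\kappa':=\max\mathcal K\le2^{\kappa/4},\qquad a_k\ge2^{k/2}\quad(k\in\mathcal K),\qquad c\le\sum_{k\in\mathcal K}2^{-k}a_k\le2 .
\]
For $k\in\mathcal K$ let $b_k$ be the power of $2$ in $(a_k/128,a_k/64]$. Define
\begin{gather*}
\eps=2^{-\kappa},\qquad\theta=\tau=2\pi\,2^{\kappa+\kappa'},\\
\Lambda^{(k)}=[2^{k+1},2^{k+2})\cap\frac\eps{b_k}\N,\qquad\Lambda=\bigcup_{k\in\mathcal K}\Lambda^{(k)} .
\end{gather*}
Then $\Lambda\subset(2\pi/\theta)\N$, and $\Lambda$ has at most $\theta^2$ elements. The set $\Lambda^{(k)}$ has $2^{k+1}b_k/\eps$ elements, whence
\[
c/1024\le\eps\sum_{\beta\in\Lambda}\beta^{-2}\le1 .
\]

Let $z=x+iy$ with $x\ge0$. We estimate the right side of \eqref{upper}. Call $k\in\mathcal K$ \emph{near} if $2^k\le y\le2^{k+3}$. There are at most four near indices. For every other $k$, the points $\beta\in\Lambda^{(k)}$ satisfy $|y-\beta|\ge\beta/2$, and all such points together contribute at most $e^8$ to the product in \eqref{upper}. If no index is near, we get $\|(z-A_\Lambda)^{-1}\|\le1+8e^8$.

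Suppose that $k$ is near, so that $2^{\kappa/2}\le a_k\le\log M(y)$. Every $\zeta_j$ has modulus at least $1/\theta$. On each side of $y$, the points of $\Lambda^{(k)}$ after the closest one lie at distances at least $\eps/b_k,2\eps/b_k,\dots$ from $y$. Hence the contribution of $\Lambda^{(k)}$ to the product is at most
\[
(1+4\theta^2)\prod_{n\ge1}\Big(1+\frac{4b_k^2}{n^2}\Big)\le5\theta^2e^{2\pi b_k}\le5\theta^2M(y)^{1/8}.
\]
Since $\sum_j|\zeta_j|^{-2}\le\theta^4$, we conclude that $\|(z-A_\Lambda)^{-1}\|\le C\theta^{12}M(y)^{1/2}$ with an absolute constant $C$. Now $\log\theta=O(2^{\kappa/4})$ and $\log M(y)\ge2^{\kappa/2}$, so $\theta^{12}\le M(y)^{1/2}$ when $\kappa$ is large.

Thus $\|(z-A_\Lambda)^{-1}\|\le CM(|\Im z|)$ on $\Re z\ge0$, uniformly for large $\kappa$. Lemma~\ref{sum}, applied along a sequence with $\kappa\to\infty$, gives a semigroup on $\ell^2$ which contradicts (iii).
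\end{proof}

\section{Generators whose peripheral spectrum consists of poles}\label{sec:poles}

The applications in \cite{SPW} concern generators with simple imaginary eigenvalues and with $\|T(t)\|$ comparable to an unbounded log-concave function. For poles of any order, Theorem~\ref{main} reduces convergence in density to a condition on the norm alone.

\begin{cor}
Let $\omega_0>-\infty$, and suppose that every $\lambda\in\sigma_{\rm per}(A)$ is a pole of the resolvent, of order $m_\lambda$. Then \eqref{rel} holds in density if and only if
\[
\frac{t^{m_\lambda-1}e^{\omega_0t}}{\|T(t)\|}\to0\quad\text{in density, for every }\lambda\in\sigma_{\rm per}(A).
\]
This is always the case if the orders $m_\lambda$ are unbounded. If $\sigma_{\rm per}(A)\neq\emptyset$ and all its points are simple poles, it is the case exactly when $e^{-\omega_0t}\|T(t)\|\to\infty$ in density.
\end{cor}

\begin{proof}
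Let $\Gamma_\lambda$ be a small circle around $\lambda$. Then $e^{-\lambda t}T(t)P_{\Gamma_\lambda}$ is an operator polynomial of degree exactly $m_\lambda-1$. So $\|T(t)P_{\Gamma_\lambda}\|$ is comparable to $t^{m_\lambda-1}e^{\omega_0t}$ for large $t$. The criterion is now the equivalence of (i) and (iii) in Theorem~\ref{main}, with $f(t)=\|T(t)\|$ and $l=l_1$. The last assertion is a special case. For unbounded orders, choose $\lambda'$ with $m_{\lambda'}>m_\lambda$ and use $\|T(t)\|\ge\|T(t)P_{\Gamma_{\lambda'}}\|/\|P_{\Gamma_{\lambda'}}\|$.
\end{proof}

\end{document}
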